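\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sabs}{sabs}

\title{Global optimality in path-stable continuation:\\ A short proof, and the case of the shallow water equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the theorem of Baayen, Piovesan, and VanderWees that a zero-convex, path-stable barrier problem with a path-connected search space has at most one solution, which is then globally optimal. A dimension count makes the Hessian of the Lagrangian positive on tangent vectors for every multiplier. Since a positive affine function is constant, the search space is flat and the problem is strictly convex. The companion theorem on the shallow water equations turns out to be false as stated. We give a counterexample in three variables and prove a corrected statement.
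\end{abstract}

\section{Introduction}

A continuation method solves a non-convex optimization problem by deforming a convex problem into it and following the minimizer. In general, the point reached in this way need not be a global minimizer. Baayen, Piovesan, and VanderWees \cite[Theorem 3.7]{BPV} give three conditions under which it is: \emph{zero-convexity}, \emph{path-stability}, and path-connectedness of the search space.\footnote{We follow the version of \cite{BPV} that assumes two continuous derivatives. In the version that assumes three, Theorems 3.7 and 4.7 are numbered 3.8 and 4.6.} Their theorem is applied to mixed-integer problems in \cite{BM}. Related guarantees under different hypotheses are the subject of \cite{BP}.

The only earlier argument that we know of is the one in \cite{BPV}. It performs a block elimination in a basis adapted to the tangent space, follows the eigenvalues of the reduced Hessian, invokes the second-order sufficient conditions, and maximizes the objective along a path joining two solutions. The last step has a gap, because a maximum along a path is compatible with a positive definite Hessian. For example, $x_1^2+x_2^2$ has a strict local maximum at $t=0$ along $(t,1-t^2)$.

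In this paper, we prove the theorem from the implicit function theorem and the continuity of eigenvalues. No tangent bases, reduced Hessians, second-order optimality conditions, or minimax arguments are needed. The new observation is that path-stability holds for all multipliers, whereas the Lagrangian is affine in the multiplier, and that this leaves the constraint set no room to curve. The idea of carrying signs of eigenvalues along the homotopy is taken from \cite{BPV}. Our dimension count is one direction of the classical inertia criterion for bordered matrices \cite{CC,Gould}. It is also classical that a connected submanifold of $\R^n$ with zero second fundamental form is open in an affine subspace. We prove what we use of both facts.

Section \ref{sec:background} fixes the notation. The complete proof is in Subsection \ref{sec:proof}, and Subsection \ref{sec:hyp} examines how far the hypotheses can be relaxed.

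In Section \ref{sec:swe}, we turn to the case study of \cite{BPV}, where uniqueness is asserted for every convex objective subject to the discretized shallow water equations \cite[Theorem 4.7]{BPV}. We disprove that assertion and establish a restricted form of it. The failure agrees with the non-uniqueness results of Pighin \cite{Pighin} and of Christof and Hafemeyer \cite{CH} for tracking problems with nonlinear dynamics.

\section{Background}\label{sec:background}

\subsection{Parametric barrier problems}

Let $f:\R^n\times[0,1]\to\R$ and $c:\R^n\times[0,1]\to\R^p$ be twice continuously differentiable, and let $\Omega:=\{x\in\R^n: x_1,\dots,x_m>0\}$. For $\mu>0$ and $\theta\in[0,1]$, the barrier problem is
\begin{equation}\tag{$\mathcal P_\mu^\theta$}\label{P}
\min_{x\in\Omega}\ \varphi(x,\theta):=f(x,\theta)-\mu\sum_{i=1}^m\ln x_i
\quad\text{subject to}\quad c(x,\theta)=0 .
\end{equation}
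Its search space is the set of feasible interior points
\[
M_\theta:=\{x\in\Omega: c(x,\theta)=0\}.
\]
Gradients and Hessians are taken with respect to $x$. We write $J$ for the $p\times n$ Jacobian matrix of $c$, and $T(x,\theta):=\ker J$ for the tangent space. By a \emph{solution} we mean a pair $(x,\lambda)\in\Omega\times\R^p$ with
\begin{equation}\label{kkt}
\nabla\varphi+J^T\lambda=0,\qquad c=0 .
\end{equation}

\subsection{The bordered matrix}

The Jacobian matrix of \eqref{kkt} with respect to $(x,\lambda)$ is
\[
K=\begin{pmatrix}W&J^T\\ J&0\end{pmatrix},
\qquad W:=\nabla^2\varphi+\sum_{k=1}^p\lambda_k\nabla^2c_k .
\]
It is symmetric, with quadratic form
\[
q(y,z)=y^TWy+2z^TJy,\qquad (y,z)\in\R^n\times\R^p .
\]
If $K$ is nonsingular, then $J$ has rank $p$, since $J^Tz=0$ puts $(0,z)$ in the kernel of $K$. At such points, every local minimizer of \eqref{P} has a multiplier that makes it a solution.

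\section{Global optimality along the homotopy}

\subsection{Sufficient conditions for a unique global optimum}\label{sec:proof}

We begin with the two notions introduced in \cite{BPV}.

\begin{definition}
The problem is \emph{zero-convex} if $f(\cdot,0)$ is convex and $c(\cdot,0)$ is affine.
\end{definition}

\begin{definition}\label{def:stable}
The problem is \emph{path-stable} if $K$ is nonsingular for all $\mu>0$, $\theta\in[0,1]$, $x\in M_\theta$, and $\lambda\in\R^p$.
\end{definition}

The multiplier is unrestricted, as it is in \cite[Lemma 3.5]{BPV}. We take path-connected sets to be non-empty; Remark \ref{rem:empty} deals with the other convention.

\begin{lemma}\label{lem:positive}
Let the problem be zero-convex and path-stable, and let every $M_\theta$ be path-connected. Then $y^TWy>0$ for all $\mu>0$, $\theta\in[0,1]$, $x\in M_\theta$, $\lambda\in\R^p$, and $0\ne y\in T(x,\theta)$.
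\end{lemma}

\begin{proof}
Fix $\mu$. The eigenvalues of $K$ are continuous and never vanish at feasible points. The number of negative ones therefore has a single value $\nu(\theta)$ on the connected set $M_\theta\times\R^p$. As $J$ has rank $p$, the implicit function theorem extends a point of $M_\theta$ to a continuous curve $x(\theta')\in M_{\theta'}$ for $\theta'$ near $\theta$. So $\nu$ is locally constant, hence constant. At $\theta=0$, zero-convexity gives $q\ge0$ on $\R^n\times\{0\}$, so that $\nu\le p$.

Thus, for every $\theta$, the form $q$ is positive definite on some $n$-dimensional subspace of $\R^{n+p}$. This subspace shares a nonzero vector $(ty,z)$ with the $(p+1)$-dimensional subspace $\R y\times\R^p$. Since $Jy=0$, we get $0<q(ty,z)=t^2\,y^TWy$.
\end{proof}

The following is \cite[Theorem 3.7]{BPV}, with an additional conclusion about the shape of the search space.

\begin{theorem}\label{thm:main}
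Suppose that the problem \eqref{P} is zero-convex and path-stable, and that every $M_\theta$ is path-connected. Let $\mu>0$ and $\theta\in[0,1]$. Then \eqref{kkt} has at most one solution $(x^*,\lambda^*)$, and $x^*$ is the unique global minimizer of \eqref{P}. Moreover, $M_\theta$ is the intersection of $\Omega$ with an affine subspace, and $\varphi$ is strictly convex on $M_\theta$.
\end{theorem}

\begin{proof}
Let $x\in M_\theta$ and $0\ne y\in T(x,\theta)$. By Lemma \ref{lem:positive}, the affine function $\lambda\mapsto y^TWy$ is positive on all of $\R^p$. It is therefore a positive constant:
\begin{equation}\label{flat}
y^T\nabla^2c_k\,y=0\quad(k=1,\dots,p),\qquad y^T\nabla^2\varphi\,y>0 .
\end{equation}

Near $x$, split the coordinates as $(u,v)$ with $\partial c/\partial v$ invertible, so that $M_\theta$ is the graph of a $C^2$ function $v=h(u)$ over a ball. Let $u(t)$ be affine in $t$, and put $\gamma=(u,h(u))$. Since $\gamma'$ is tangent, \eqref{flat} gives
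\[
0=(c\circ\gamma)''=J\gamma''=\frac{\partial c}{\partial v}\,(h\circ u)'' .
\]
Hence $h$ is affine, that is, $M_\theta$ coincides near $x$ with $E:=x+T(x,\theta)$. The affine space $E$ is then locally constant in $x$, and by connectedness it is the same for all $x\in M_\theta$. So $M_\theta$ is open and closed in the convex set $E\cap\Omega$, and equals it. By \eqref{flat}, $\varphi$ is strictly convex there.

At a solution, $\nabla\varphi(x^*)=-J^T\lambda^*$ is orthogonal to $E-x^*$. Strict convexity gives $\varphi(x)>\varphi(x^*)$ for every other $x\in M_\theta$. This determines $x^*$, and also $\lambda^*$, because $J$ has rank $p$.
\end{proof}

\subsection{The role of the hypotheses}\label{sec:hyp}

\begin{remark}\label{rem:empty}
Suppose that some of the sets $M_\theta$ are allowed to be empty. The theorem remains true if ``solution'' means ``local minimizer''. Indeed, at a local minimizer with its multiplier, the second-order necessary condition says that $y^TWy\ge0$ on $T(x,\theta)$. So $q\ge0$ on the $n$-dimensional space $T(x,\theta)\times\R^p$. This gives $\nu(\theta)\le p$ directly, and the rest of the proof is unchanged.

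For arbitrary solutions of \eqref{kkt}, non-emptiness is necessary. Take $n=2$, $m=1$, $f=(1-2\theta)x_2^2$, and $c=x_1-(1-2\theta)^2$. Then $\det K=4\theta-2$ vanishes only at $\theta=1/2$, where $M_\theta$ is empty, and yet the solution at $\theta=1$ is a maximizer.
\end{remark}

\begin{remark}
It is not enough to assume that $K$ is nonsingular at solutions, which is where singular points are defined in \cite[Definition 1]{BM}. For $n=2$, $m=1$, $f=x_2^2-\theta x_2^3$, and $c=x_1-1$, every solution is nonsingular. For $\theta>0$ there are two solutions, and neither is a global minimizer.
\end{remark}

Theorem \ref{thm:main} shows that Definition \ref{def:stable} excludes curved search spaces. An intermediate condition admits them: it suffices to test one multiplier at each feasible point. This extension is not needed for Theorem \ref{thm:main}. It is a statement of geodesic convexity in the spirit of Rapcs\'ak \cite{Rapcsak}, and we prove it by the standard contraction argument \cite[e.g.]{LS}.

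\begin{proposition}\label{prop:weak}
Fix $\mu>0$. Let the problem be zero-convex, and let every $M_\theta$ be path-connected. Suppose that, for all $\theta$ and all $x\in M_\theta$, the matrix $J$ has rank $p$ and $K$ is nonsingular at $\hat\lambda:=-(JJ^T)^{-1}J\nabla\varphi$. Then, for each $\theta$, there is at most one solution, and it is the unique global minimizer.
\end{proposition}

\begin{proof}
Since $\hat\lambda$ is continuous in $(x,\theta)$, the proof of Lemma \ref{lem:positive} applies with $\lambda=\hat\lambda$ throughout. It gives $y^TWy>0$ for nonzero tangent vectors $y$. Fix $\theta$. The field $G:=\nabla\varphi+J^T\hat\lambda$ is $C^1$ near $M_\theta$ and satisfies $JG=0$. The flow $\dot x=-G$ thus preserves $M_\theta$, with $\dot\varphi=-|G|^2$, and its fixed points in $M_\theta$ are the solutions. As $DG=W+J^TD\hat\lambda$, a tangent vector $y$ carried by the flow obeys $\frac{d}{dt}|y|^2=-2y^TWy$.

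Join a solution $x^*$ to another point $x\in M_\theta$ by a piecewise $C^1$ path in $M_\theta$, of length $\ell$, on which $\varphi\le a$. Under the flow, the path remains in the set
\[
\{\xi\in M_\theta:\ |\xi-x^*|\le\ell,\ \varphi(\xi)\le a\},
\]
which is compact because of the barrier terms. The flow of the path therefore exists for all $t\ge0$. On this set, $y^TWy\ge\delta|y|^2$ for tangent $y$ and some $\delta>0$, so the length at time $t$ is at most $\ell e^{-\delta t}$. Hence $x$ flows to $x^*$. It follows that $G(x)\ne0$ and $\varphi(x)>\varphi(x^*)$.
\end{proof}

A curved example is $f=x_1^2+x_2$, $c=x_2-\theta x_1^2$, $m=0$. Here $\det K=-2(1+\theta)/(1+4\theta^2x_1^2)$ at $\hat\lambda$.

\section{Application to the shallow water equations}\label{sec:swe}

In Subsection \ref{sec:scheme}, we recall the control problem of \cite[Section 4]{BPV}. In Subsection \ref{sec:counter}, we show that it can have several solutions. In Subsection \ref{sec:repair}, we give a range of parameters in which it has exactly one.

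\subsection{The discretized problem}\label{sec:scheme}

Water levels $H_i^j$ and discharges $Q_i^j$ alternate along a staggered grid, with $Q_i$ between $H_i$ and $H_{i+1}$. The superscript is the time step. At the interior level nodes and the interior discharge nodes, respectively, the constraints are
\begin{align}
\frac{Q_i^j-Q_{i-1}^j}{\Delta x}+\frac{V_i(H_i^j)-V_i(H_i^{j-1})}{\Delta t}&=0,\label{mass}\\
\frac{Q_i^j-Q_i^{j-1}}{\Delta t}+\theta e_i^j+g\alpha_i^j\,\frac{H_{i+1}^j-H_i^j}{\Delta x}+g\beta_i^j\,\frac{Q_i^j}{C_i^2}&=0.\label{momentum}
\end{align}
Here $g,C_i>0$ are constants, $V_i(H):=\theta A_i(H)+(1-\theta)\overline wH$, and
\[
\alpha_i^j:=\theta A_{i+1/2}^{j-1}+(1-\theta)\overline A,\qquad
\beta_i^j:=\theta\,\frac{P_{i+1/2}^{j-1}\sabs Q_i^{j-1}}{(A_{i+1/2}^{j-1})^2}+(1-\theta)\frac{\overline P\sabs\overline Q}{\overline A^2},
\]
with $\sabs s:=\sqrt{s^2+\varepsilon}$ and $\varepsilon>0$. The cross sections $A_i$ and wetted perimeters $P_i$ are positive $C^2$ functions on $\R$ with positive derivatives, and $A_i''\ge0$. The index $i+1/2$ denotes the mean over nodes $i$ and $i+1$. The constants $\overline A,\overline w,\overline P$ are the values of $A,A',P$ at a nominal level $\overline H$, and $\overline Q$ is a nominal discharge. Of the convective term $e_i^j$, we need only that it is a $C^2$ function of the variables at step $j-1$, independent of $\theta$, which vanishes when $Q_i^{j-1}=0$.

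The assumptions of \cite{BPV} are as follows:
\begin{itemize}
\item[BND] The free boundary variables range over a bounded box with non-empty interior $U$, and there are no other bounds.
\item[ICO] The values at step $0$ are prescribed.
\item[HBC] The boundary levels are prescribed.
\item[QBC] Some boundary discharge is free, and any two free ones are separated by an interior discharge.
\item[OBJ] The objective is convex and $C^2$.
\end{itemize}
Each bound contributes a logarithmic barrier term. The assertion of \cite[Theorem 4.7]{BPV} is that \eqref{kkt} then has exactly one solution for all $\mu>0$ and $\theta\in[0,1]$.

\subsection{A counterexample}\label{sec:counter}

\begin{proposition}\label{prop:counter}
There is an instance satisfying BND, ICO, HBC, QBC, and OBJ that has at least three solutions whenever $\theta>0$ and $\mu/\theta$ is small enough. For each such $\mu$ and $\theta$, adding a suitable linear term to the objective produces two global minimizers.
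\end{proposition}

\begin{proof}
Take the grid $H_1,Q_1,H_2,Q_2$ and a single time step, with $\Delta x=\Delta t=1$, $A_i=P_i=\exp$, and $\overline H=\overline Q=0$. Set all initial values and the boundary level $H_1$ to zero. The unknowns are $(h,r,u):=(H_2^1,Q_1^1,Q_2^1)$. Impose $-1\le u\le1$, and let $f:=h-r+u$. All five assumptions hold.

With $k:=g/(1+g\sqrt\varepsilon/C_1^2)>0$, the constraints \eqref{momentum} and \eqref{mass} become
\[
r=-kh,\qquad u=u(h):=-(1+k)h-\theta(e^h-1-h).
\]
Since $u'\le-k$, the condition $|u(h)|<1$ defines a bounded open interval $I$ containing $0$. The constraint gradients are independent, so the solutions correspond to the stationary points in $I$ of
\[
\Phi(h):=-\theta(e^h-1-h)-\mu\ln\bigl(1-u(h)^2\bigr).
\]
We have $\Phi'(0)=0$ and $\Phi''(0)=2\mu(1+k)^2-\theta$. If $2\mu(1+k)^2<\theta$, then $0$ is a strict local maximizer. As $\Phi\to\infty$ at both ends of $I$, there is also a local minimizer on each side of $0$.

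We now balance the two minima (cf.\ \cite{Pighin}). Add $sh$ to $f$, and let $a_\pm(s)$ be the minimum of $\Phi(h)+sh$ over $h\in I$ with $\pm h\ge0$. The difference $a_+-a_-$ is continuous and tends to $\pm\infty$ as $s\to\pm\infty$, so it vanishes for some $s$. Both minima are then global. Neither is attained at $0$, because $\Phi''(0)<0$.
\end{proof}

\begin{remark}
For $f=h-r+u$, the branch $h=0$ starts at the optimum of the convex problem, and turns into a local maximizer as $\theta$ passes $2\mu(1+k)^2$. Along it, $W=\operatorname{diag}(-\theta,0,2\mu)$ and the tangent space is spanned by $y=(1,-k,-1-k)$. At the threshold we have $y^TWy=0$, so that $K$ is singular, although $Wy\ne0$. This locates the error in \cite[Lemma 4.5]{BPV}. The argument there aims at $Wy\ne0$, whereas path-stability requires that $Wy$ not be orthogonal to the tangent space.
\end{remark}

\subsection{A corrected uniqueness statement}\label{sec:repair}

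The counterexample shows that $\mu$ must in general be at least a multiple of $\theta$. Existence needs an assumption too. With discharge boundaries at both ends and $\theta=1$, summing \eqref{mass} bounds the net outflow by the initial volume, so the box may contain no feasible control. These two restrictions suffice.

\begin{proposition}\label{prop:repair}
Assume BND, ICO, HBC, QBC, and OBJ. Suppose that at $\theta=1$ the equations \eqref{mass}--\eqref{momentum} are solvable for every control $u\in\overline U$. Then there is a constant $\kappa\ge0$, depending on the instance, such that for all $\theta\in[0,1]$ and $\mu>\kappa\theta$ there is exactly one solution, and it is the global minimizer.
\end{proposition}

\begin{proof}
Write $x=(u,v)$, with $v$ the interior variables. We first eliminate the discharges, as in Casulli \cite{Casulli}. Given step $j-1$, equation \eqref{momentum} reads $Q_i^j=a_i-b_i(H_{i+1}^j-H_i^j)$ with $b_i>0$. Substitution into \eqref{mass} prescribes the value of $V(H)+LH$, where $H$ is the vector of interior levels at step $j$, the map $V$ acts componentwise, and $L$ is the symmetric matrix with
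\[
H^TLH=\frac{\Delta t}{\Delta x}\sum_i b_i(H_{i+1}-H_i)^2\ge0 .
\]
The sum runs over the interior discharge nodes, with boundary levels replaced by zero. Since $V_i'>(1-\theta)\overline w$, the map $V+L$ is the gradient of a function with positive definite Hessian, which is strongly convex for $\theta<1$. The map is therefore injective, and it is surjective for $\theta<1$.

By induction on $j$, and by the hypothesis at $\theta=1$, the constraints determine a unique point $X(u,\theta)$ for each $(u,\theta)\in\overline U\times[0,1]$. The matrix $\partial c/\partial v$ is block triangular in time, and the same elimination shows that its diagonal blocks are invertible. By the implicit function theorem, $X$ is $C^2$ on this compact set.

The constraints are affine in $\theta$, and affine in $x$ at $\theta=0$, so $\nabla^2c_k(x,\theta)=\theta\nabla^2c_k(x,1)$. Differentiating $c(X,\theta)=0$ twice along a unit-speed line in $U$ gives
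\[
\frac{\partial c}{\partial v}\,v''=-\theta\,\bigl((X')^T\nabla^2c_k(X,1)\,X'\bigr)_{k}.
\]
By compactness, $X''=O(\theta)$ uniformly. Convexity of $f$ then yields $(f\circ X)''\ge\nabla f^TX''\ge-\kappa_0\theta$ for a constant $\kappa_0\ge0$. The second derivative of the barrier along the line is at least $\mu/d^2$, where $d$ is the length of the longest side of $U$. For $\mu>\kappa_0d^2\theta$, the barrier objective is thus a strictly convex function of $u\in U$ that tends to infinity at $\partial U$. It has exactly one stationary point, namely its minimizer.
\end{proof}

\section{Conclusions}

We have derived the global optimality theorem of \cite{BPV} from a dimension count and the constancy of positive affine functions. The proof also explains the theorem: its hypotheses make every problem along the homotopy strictly convex. Curved search spaces become possible when nonsingularity is required only at the least-squares multiplier.

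The discretized shallow water problem is not path-stable in general, and it can have several global minimizers. Provided that the scheme is solvable on the whole control box, uniqueness holds when $\mu$ exceeds a constant multiple of $\theta$. The counterexample shows that this linear dependence on $\theta$ cannot be improved.

\end{document}
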